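# A Sharp Sparsity Threshold for Large Convolution Kernels on a Four-Type Neuromorphic Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Appuswamy et al. showed that a neuromorphic core with four input types can convolve with any *symmetric* kernel, one generated by two commuting permutations. They proved the converse for kernels with at least four distinct values and no zeros. We determine how many zeros the converse tolerates for large single-channel kernels, at stride one, with one input line per pixel and no cap on core size. For every $\varepsilon>0$, a sufficiently large $l\times l$ kernel with at most $(1/5-\varepsilon)l^2$ zeros is symmetric if such a core can apply it to sufficiently large images. A ternary example shows that $1/5$ cannot be increased. We deduce that the ternary kernels applicable to images of every size number $112\cdot2^{l^2}+2^{(4/5+o(1))l^2}$, and that all but an exponentially small fraction are symmetric.

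## 1 Introduction

A TrueNorth core stores one bit per synapse. Each input line has one of four types, and each neuron assigns a strength to each type [1]. An arbitrary ternary kernel, with entries in $\{-1,0,1\}$, can be implemented by feeding every input to two lines [2]. Appuswamy et al. [3] introduced symmetric kernels, which need only one line per input, and used them to reduce the number of cores in image classifiers.

Could a larger family offer the same saving? The converse in [3] excludes this for kernels with at least four distinct values and no zeros, but no ternary kernel meets that hypothesis. Later work on mapping convolutions, such as [4, 5], concerns core utilization. We know of no published extension of the converse.

In this work we answer the question for large single-channel kernels, with the cap on core size lifted. Symmetry is forced, whatever the number of distinct values, until the fraction of zeros reaches $1/5$. Other kernels appear at that fraction, and we determine the exponential growth rate of the ternary ones.

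The extremal kernel is supported on a point and a diagonal stripe. Such stripes are familiar from sum-free sets. Elsholtz and Rackham [6] proved Cameron's stripe optimal in the square, and higher dimensions are treated in [7, 8]. The stripe we use is conjectured in [9] to be extremal for the equation $x+2y=z$. Our Lemma 6.1 borrows reflection about an extreme point from [6] and accounting by vertical fibres from [7]. Here both signs of the kernel may occupy arbitrary sets, and symmetric kernels of every density must be recognized as exceptions. We handle these issues using Kneser's theorem, clique removal and a limiting argument.

Section 2 describes the model. Section 3 states the threshold and gives examples, Section 4 counts kernels, and Section 5 concludes. The main proofs are in the appendix.

## 2 Convolution on a four-type core

Let $Q=\{0,\dots,l-1\}^2$. A *kernel* is a function $K:Q\to\mathbb R$. For an $n\times n$ image, the core has one input line per pixel and one neuron per output position $t\in\{0,\dots,n-l\}^2$. Pixel $w$ has a type $g(w)\in\{1,2,3,4\}$, and neuron $t$ has a strength table $s_t$. Any synapse may be switched off. The core therefore computes the convolution exactly when
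$$s_t(g(t+u))=K(u)\qquad\text{for all }t\text{ and all }u\text{ with }K(u)\ne0.$$
We call $K$ *$n$-representable* if such $g$ and $s_t$ exist, and *representable* if they exist for every $n\ge l$. This is the model of [3] without its limits on the number of lines and the range of strengths.

As in [3], $K$ is *symmetric* if
$$K(u)=b(u)\,f(\sigma_1^{u_1}\sigma_2^{u_2}\rho)$$
for a binary mask $b$, a function $f$, a seed $\rho\in\{1,2,3,4\}$, and commuting permutations $\sigma_1,\sigma_2$ of the four types. Symmetric kernels are representable [3].

## 3 Symmetric kernels

We express the row-colouring argument of [3, Example 3] in terms of a graph. The *conflict set* of $K$ is
$$D(K)=\{u-v:\ K(u)K(v)\ne0,\ K(u)\ne K(v)\}.$$
The graph $\Gamma(K)$ joins two points of $\mathbb Z^2$ when their difference lies in $D(K)$.

**Fact 1.**

(a) $K$ is symmetric if and only if some subgroup of $\mathbb Z^2$ of index at most four avoids $D(K)$.

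(b) If $\Gamma(K)$ is 4-colourable, then $K$ is representable.

(c) If $K$ is $n$-representable with $n\ge(k+2)l$, then every subgraph of $\Gamma(K)$ on at most $k$ vertices is 4-colourable.

For (a), take the stabilizer of $\rho$. Conversely, let $\mathbb Z^2$ act on the cosets, adding fixed points if needed. For (b), use the colouring as $g$. For (c), $g$ properly colours the square $[l-1,n-l]^2$, and every connected subgraph on at most $k$ vertices has a translate inside it. Note also that every subgroup of index at most four contains $12\mathbb Z^2$.

**Theorem 3.1.**

1. *For every $\varepsilon>0$ there is a $k$ with the following property. Let $l\ge k$, and let $K$ be an $l\times l$ kernel with at most $(1/5-\varepsilon)l^2$ zeros. If every subgraph of $\Gamma(K)$ on at most $k$ vertices is 4-colourable, then $K$ is symmetric. In particular, $K$ is symmetric if it is $n$-representable for some $n\ge(k+2)l$.*
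2. *For all large $l$, there is a representable ternary kernel with $l^2/5+O(l)$ zeros that is not symmetric.*

Part 1 is proved in the appendix. The first example proves part 2.

**Example 1.** Let $r=\lfloor3l/5\rfloor$. Put $K(0)=1$, put $K(u)=-1$ when $r\le u_1+u_2\le3r$, and set all other entries to zero. Every conflict changes $w_1+w_2$ by between $r$ and $3r$ in absolute value. Hence the standard block colouring
$$g(w)=\lfloor(w_1+w_2)/r\rfloor \bmod 4$$
is proper. For large $l$ the stripe meets $12\mathbb Z^2$, so $K$ is not symmetric. The zeros fill two corner triangles, of total relative area $\frac12(\frac35)^2+\frac12(\frac15)^2=\frac15$.

**Example 2.** For $l=5$ this construction gives
$$K=\begin{bmatrix}1&0&0&-1&-1\\0&0&-1&-1&-1\\0&-1&-1&-1&-1\\-1&-1&-1&-1&-1\\-1&-1&-1&-1&-1\end{bmatrix}.$$
A physical TrueNorth core can apply this kernel to a $16\times16$ image. It is not symmetric, because every subgroup of index at most four contains one of its conflicts $(3,0)$ and $(4,0)$.

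## 4 Counting

Call a function $\mathbb Z^2\to\{-1,1\}$ a *pattern* if its group of periods has index at most four. By Fact 1(a), the symmetric ternary kernels are exactly the masked patterns. We list patterns by the quotient of $\mathbb Z^2$ by their full group of periods.

| Quotient | trivial | $\mathbb Z/2$ | $\mathbb Z/3$ | $\mathbb Z/4$ | $(\mathbb Z/2)^2$ |
|---|---|---|---|---|---|
| Subgroups | 1 | 3 | 4 | 6 | 1 |
| Patterns per subgroup | 2 | 2 | 6 | 12 | 8 |

There are $112$ patterns in all. The figure $7680\cdot2^{l^2}$ in [3] counts parameter choices, many of which give the same kernel.

**Theorem 4.1.** *As $l\to\infty$, the number of symmetric ternary $l\times l$ kernels lies between $112\cdot2^{l^2}-2^{3l^2/4+O(l)}$ and $112\cdot2^{l^2}$. The number of representable ternary kernels that are not symmetric is $2^{(4/5+o(1))l^2}$. Hence the representable ternary kernels number*
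$$112\cdot2^{l^2}+2^{(4/5+o(1))l^2}.$$

## 5 Conclusions

For large single-channel kernels and large images, no assignment of types can enlarge the symmetric family while the fraction of zeros stays bounded below $1/5$. Over all sparsity levels, the ternary family can be enlarged by a fraction $2^{-(1/5+o(1))l^2}$ and no more. These results are asymptotic. We obtain no explicit $k(\varepsilon)$, and we do not classify the small multichannel kernels trained in [3].

## 6 Appendix

For a vector, $|v|$ is the maximum norm. For a set, $|S|$ is its cardinality or area. Let $B_r=\{v\in\mathbb Z^2:|v|\le r\}$. We use two published results.

- **Kneser's theorem [10].** For nonempty subsets $A,B$ of a finite abelian group, $|A+B|\ge|A|+|B|-|F|$, where $F$ is the stabilizer of $A+B$.
- **Clique removal [11].** A graph on $V$ vertices with $o(V^4)$ 4-cliques can be freed of 4-cliques by deleting $o(V^2)$ edges.

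Sections 6.1–6.5 prove Theorem 3.1(1). We may assume $\varepsilon<1/5$.

### 6.1 Reduction to ternary kernels

Assume the ternary case. For each nonzero value $i$ of $K$, replace $i$ by $1$ and the other nonzero values by $-1$. The resulting kernel $K_i$ satisfies the hypotheses, so it is a masked pattern $\pi_i$. Let $H_i$ be the group of periods of $\pi_i$. Then $H=\bigcap H_i$ contains $12\mathbb Z^2$ and avoids $D(K)=\bigcup D(K_i)$.

Suppose $v\notin H_i$ and $|v|<12$. Then $\pi_i$ differs on some cosets $c$ and $c+v$ of $H_i$. At least $l^2/4-O(l)$ disjoint pairs $\{u,u+v\}$ with $u\in c$ lie in $Q$. For large $l$ one of them contains no zero, so $v\in D(K)$. Thus coset representatives of $H$ in $[0,12)^2$ form a clique. So $H$ has index at most four, and $K$ is symmetric.

Now suppose the ternary case fails. There is then a sequence of nonsymmetric ternary kernels with $l\to\infty$ and at most $(1/5-\varepsilon)l^2$ zeros, in which all subgraphs of any fixed size are eventually 4-colourable. We pass to subsequences freely, and *many* means at least a positive constant times $l^2$.

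Let $P$ and $N$ be the positions of $1$ and $-1$. Both are nonempty. Write $D=\pm(P-N)$ and $E=\mathbb Z^2\setminus D$.

### 6.2 Removing cliques

**Claim.** The largest number of common neighbours of a triangle is $o(l^2)$.

Otherwise some triangle through $0$ has a set $A\subset B_l$ of at least $\delta l^2$ common neighbours, with $\delta>0$ fixed. Call $v$ *forced* if some subgraph of bounded size gives $0$ and $v$ the same colour in all its 4-colourings. Elements of $A-A$ are forced, and so are sums of boundedly many forced vectors.

Fix an integer $J>25/\delta$ with $J\ge4$, and put $M=J!$. If $|v|\le2l/M$, the sets $A+jv$ for $0\le j\le J$ lie in $B_{2l}$, so two of them meet. Hence some $jv$ with $1\le j\le J$ is forced, and so is $Mv$. Therefore every vector in $M\mathbb Z^2\cap B_{2l}$ is forced.

Start with the square $[0,M)^2$. For each pair $w,w'$ in it whose difference is congruent modulo $M$ to a conflict, choose one such conflict $x$. Add a bounded subgraph forcing $w$ and $w'+x$ to have the same colour. A 4-colouring of the union gives a colouring of $G=(\mathbb Z/M)^2$ that is proper for $D$ modulo $M$. Let $I$ be its largest colour class, so that $|I|\ge|G|/4$.

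The images $\bar P,\bar N\subset G$ satisfy $|\bar P|+|\bar N|>\frac34|G|$, because a residue class that they miss consists of zeros. Let $F$ be the stabilizer of $\bar P-\bar N$, and let $I'=I+F$. Then $I'-I'$ avoids $\bar P-\bar N$, and Kneser's theorem gives
$$|I'-I'|<|G|/4+|F|\le|I'|+|F|.$$
Both $|I'-I'|$ and $|I'|$ are multiples of $|F|$, so they are equal. Thus $I'-I'=I'-a$ for each $a\in I'$, which makes $I'-I'$ a subgroup. Its preimage in $\mathbb Z^2$ has index at most four and avoids $D$. This contradiction proves the claim.

We now apply removal to a Cayley graph, as in [12]. Reduce $\Gamma(K)$ modulo $4l$. Cliques lift to $\mathbb Z^2$, so by the claim we can destroy all 4-cliques by deleting $o(l^4)$ edges. Let $X$ consist of the $x\in D$ for which at least one sixth of the edges $\{w,w+x\}$ were deleted. Then $X=-X$ and $|X|=o(l^2)$.

The set $D'=D\setminus X$ generates no 4-clique, since some translate of that clique would have kept its six edges. For $x,x'\in D'$ we obtain three facts.

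**(R1)** No $y$ has $y,\ y+x,\ y+x',\ y+x+x'$ all in $D'$. Otherwise $\{-x,0,y,y+x'\}$ would be a clique.

**(R2)** At most $3|X|$ points $y$ have $y-x,\ y,\ y+x$ all in $D$. This follows from (R1) with $x'=x$.

**(R3)** At most $6|X|$ triples $u-x,\ u,\ u+x$ lie wholly in $P$ or wholly in $N$. To see this, subtract a fixed point of the opposite sign and use (R2).

### 6.3 Limit densities

For a sequence of sets $S\subset B_l$, pass to a subsequence on which $S/l$ has a Hausdorff limit $S^*$, possibly empty. Require also that the measures giving mass $l^{-2}$ to each point of $S/l$ converge weakly. The limit is dominated by Lebesgue measure.

Define the *density* of $S$ at $y$ as the lower limit of mass divided by area, for the limit measure, over shrinking discs centred at $y$. This Borel function is defined everywhere, vanishes off $S^*$, and integrates to the limit measure.

Let $p,\nu,d$ be the densities of $P,N,D'$, and let $\Delta$ be the limit set of $D'$. Put $z=1-p-\nu$ and $\varphi=1-d$. Both functions are nonnegative, $\varphi$ is even, and
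$$\int_{[0,1]^2}z<\tfrac15.\tag{1}$$
Since $|X|=o(l^2)$, for every $u$ we have
$$\nu(u)\le d(u-v)\quad(v\in P^*),\qquad p(u)\le d(u-v)\quad(v\in N^*).\tag{2}$$
Lower limits are superadditive. Averaging (R1) over discs therefore gives, for all $x,x'\in\Delta$ and every $y$,
$$\varphi(y)+\varphi(y+x)+\varphi(y+2x)\ge1,\tag{3}$$
$$\varphi(y)+\varphi(y+x)+\varphi(y+x')+\varphi(y+x+x')\ge1.\tag{4}$$

For $x\ne0$, a box $[0,a]=[0,a_1]\times[0,a_2]$ splits into *$x$-chains*, the maximal progressions of difference $x$. We integrate over chains by integrating over their first points. If $t$ denotes the number of points in a chain, then
$$\int(t-j)_+=w_j:=(a_1-j|x_1|)_+\,(a_2-j|x_2|)_+.\tag{5}$$

We derive a contradiction first when $0\notin\Delta$, and then when $0\in\Delta$.

### 6.4 No short conflicts

Assume $0\notin\Delta$.

**Lemma 6.1.** *Every axis-parallel rectangle $R$ with a vertex at $0$ satisfies $\int_R\varphi\ge|R|/5$.*

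*Proof.* Rescale and reflect so that $R=[0,1]^2$, and put $\Delta_0=\Delta\cap R$.

First suppose some $x\in\Delta_0$ has $x_1\le1/5$ and $x_2\le1/3$. By (3), an $x$-chain in $R$ with $t\ge3$ has $\varphi$-sum at least $\lfloor t/3\rfloor\ge1+(t-5)_+/5$. By (5),
$$\int_R\varphi\ge w_2-w_3+\frac{w_5}5=\frac15-\frac{(1-5x_1)(1-5x_2)}5+\frac{(1-5x_1)(1-5x_2)_+}5\ge\frac15.$$

Assume now that there is no such $x$. For $s\in[2/5,3/5]$ define
$$f_-(s)=\min\{x_2:x\in\Delta_0,\ x_1\le s\},\qquad f_+(s)=\max\{a_2:a\in\Delta_0,\ a_1\ge s+\tfrac25\}.$$
An empty minimum is $1$ and an empty maximum is $0$. The upper semicontinuous function $f_+-f_-$ attains a maximum $b$. We have $\varphi=1$ on the disjoint regions
$$L=\{(s,y):0\le y<f_-(s)\},\qquad T=\{(s+\tfrac25,y):f_+(s)<y\le1\},$$
where $s$ ranges over $[2/5,3/5]$. Their total area is at least $(1-b)/5$. It remains to find mass $b/5$ outside them.

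If $f_-(2/5)\ge b/2$, the rectangle $[0,2/5)\times[0,f_-(2/5))$ supplies it. So assume $f_-(2/5)<b/2$. As $f_-$ is nonincreasing, the maximum $b$ is realized by actual points $x,a\in\Delta_0$ with
$$A:=a_1-x_1\ge\tfrac25,\qquad a_2-x_2=b,\qquad x_2<b/2.$$
In particular $x_2<1/3$, and hence $x_1>1/5$.

Consider the $x$-chains in $[0,a]$. Those with at least two points fill $Y=[0,a-x]\cup[x,a]$. A chain with at least three points has $\varphi$-sum at least one. The reflection $y\mapsto a-y$ pairs the two-point chains, and each pair has sum at least one, by (4) with $x'=-a$. Hence
$$\int_Y\varphi\ge\tfrac12(w_1-w_3).$$
By definition, $T$ avoids $[0,a]$ and $L$ avoids $[x,a]$. The mass in $Y\setminus(L\cup T)$ is therefore at least
$$\tfrac12(w_1-w_3)-(A-\tfrac25)f_-(\tfrac25).\tag{6}$$

If $w_3=0$, then (6) is at least $Ab/2-(A-\frac25)b/2=b/5$.

If $w_3>0$, then $x_1<1/3$, so $f_-(2/5)\le x_2$. Also $w_3=(A-2x_1)(b-2x_2)$. Thus (6) is at least
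$$x_1(b-2x_2)+\tfrac25x_2\ge b/5.\qquad\square$$

A *row* or *column* is a horizontal or vertical segment across the unit square.

**Lemma 6.2.** *On a row or column meeting both $P^*$ and $N^*$, the integral of $z$ is at least $1/3$.*

*Proof.* We treat rows. First, for every $r>0$,
$$\int_0^r d(s,0)\,ds\le2r/3.\tag{7}$$
This is trivial if $\Delta$ avoids the horizontal axis. Otherwise let $(\xi,0)$, with $\xi>0$, be its shortest vector on that axis. Each $\xi$-chain in $[0,r]$ begins with a point where $d=0$, and any three consecutive values sum to at most two. This gives (7).

If $p$ vanishes on the row, apply (2) and (7) on both sides of a point of $P^*$. The case in which $\nu$ vanishes is the same.

Otherwise the sets $\{p>0\}$ and $\{\nu>0\}$ are at positive distance, by (2) and $0\notin\Delta$. They form finitely many alternating runs, with closed convex hulls $[\alpha_i,\beta_i]$ from left to right. Each endpoint belongs to the limit set of its sign.

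Apply (2) to run $i$ with $v=\alpha_{i+1}$, and to run $i+1$ with $v=\alpha_i$. The distances involved lie in the adjacent intervals
$$[\alpha_{i+1}-\beta_i,\ \alpha_{i+1}-\alpha_i]\quad\text{and}\quad[\alpha_{i+1}-\alpha_i,\ \beta_{i+1}-\alpha_i].$$
By (7), the two runs carry $(p+\nu)$-mass at most $\frac23(\beta_{i+1}-\alpha_i)$. Pair the runs from the left. If a last run $j$ remains, taking $v=\beta_{j-1}$ bounds its mass by $\frac23(\beta_j-\beta_{j-1})$. The total is at most $2/3$. $\square$

Call a row *light* if its integral of $z$ is below $1/5$. By Lemma 6.2, a light row avoids $P^*$ or avoids $N^*$. Suppose both kinds occur. Then $p>0$ on more than $4/5$ of one row, and $\nu>0$ on more than $4/5$ of another. More than $3/5$ of the columns meet both limit sets, so Lemma 6.2 contradicts (1).

By symmetry, we may therefore assume that no row meeting $P^*$ is light. The rows avoiding $P^*$ form countably many strips, each with a point $v\in P^*$ on a bounding row. Such a strip is the union of two rectangles with vertex $v$. Inside it, (2) gives $z(u)=1-\nu(u)\ge\varphi(u-v)$. By Lemma 6.1, $z$ has mean at least $1/5$ on every strip. Together with the remaining rows, this contradicts (1).

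### 6.5 Short conflicts

Assume $0\in\Delta$, and choose $x_0\in D'$ with $|x_0|=o(l)$.

**Step 1: a subgroup near the origin.** We claim that
$$e,e'\in E\cap B_{\varepsilon l/2}\quad\Longrightarrow\quad e+e'\notin D'.\tag{8}$$
Put $x=e+e'$. At least $(1-4\varepsilon)l^2-5(1/5-\varepsilon)l^2=\varepsilon l^2$ points $u$ have all of
$$u,\quad u+e,\quad u+x,\quad u+x+e,\quad u+2x$$
in $P\cup N$. Consecutive differences lie in $E$, so these five entries have the same sign. By (R3), $x\notin D'$.

Put $m=\lfloor\varepsilon l/20\rfloor$, $E_0=E\cap B_{2m}$ and $H_0=(E_0+E_0)\cap B_m$. Then $H_0=-H_0$ contains $E\cap B_m$ and avoids $D'$.

We show that $H_0$ is closed under sums that stay in $B_m$. Write such a sum as $v=e_1+\dots+e_4$ with $e_i\in E_0$. By (R2) with $x_0$, the set $E\cap B_m$ has many points. Choose one, $y$, for which the successive sums $y+e_1,\dots,y+v$ avoid $X$. By (8) they all lie in $E$. Hence $v=(y+v)+(-y)\in H_0$.

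There is no 5-clique, so $E$ contains a nonzero vector of length at most four on each axis. Thus $(12,0),(0,12)\in H_0$. It follows that $H_0$ is a union of residue classes modulo $12$ within $B_m$, and these classes form a group. So $H_0=H\cap B_m$ for a subgroup $H\supset12\mathbb Z^2$, which we may take to be independent of $l$. We have
$$B_m\setminus H\subset D,\qquad B_m\cap H\cap D\subset X.\tag{9}$$

Let $h$ be the index of $H$. Since $x_0\notin H$, we have $h\ge2$. If $h\ge4$, three coset representatives would form a triangle with many common neighbours. Hence $h\in\{2,3\}$. We will show that $H$ avoids $D$, contradicting nonsymmetry.

**Step 2: local patterns.** For a coset $c$ of $H$, let $p_c$ and $\nu_c$ be $h$ times the densities of $P\cap c$ and $N\cap c$. By (9), they cannot both be positive at the same point.

Nor can $\nu_c(u)$ be positive for every $c$. Otherwise each coset contains many points of $N$ within distance $m/4$ of $lu$.

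- If $h=3$, fix a point of $P$. Choose one of these points of $N$ in each coset, with all six differences outside $X$. This is a 4-clique generated by $D'$.
- If $h=2$, choose such points $w,w+x$ in different cosets, with $x,2x\notin X$. By (9), $x\in D'$ and $2x\in E$. The bound on zeros gives many four-term progressions of difference $x$ in $P\cup N$. Each has period two, and by (R3) all but $o(l^2)$ of them alternate in sign. Hence many $v$ have $v,v+2x\in P$. Each gives $y-x,y,y+x\in D$ for $y=w-v$, contradicting (R2).

The same holds for $p_c$. Consequently, at every $u$ there is a nonconstant function $\pi_u:\mathbb Z^2/H\to\{-1,1\}$ such that only the sign $\pi_u(c)$ can have positive density in coset $c$.

**Step 3: extending the range of (9).** Let $\Omega$ be the limit set of $(E\setminus H)\cap B_l$. By (9), $0\notin\Omega$. If $y\in(-1,1)^2\setminus\Omega$, then for some $r>0$ and all large $l$:

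> (∗) Within distance $rl$ of $ly$, every lattice point outside $H$ lies in $D$, and only $o(l^2)$ points of $H$ lie in $D$.

The first assertion follows from the definition of $\Omega$. The second follows from the first by (R2) with $x_0$, after decreasing $r$.

Let $y\in(-1,1)^2$ be a boundary point of $\Omega$. There are $e\in E\setminus H$ with $e/l\to y$, which we may take in a fixed coset $\gamma$. By (∗) at points approaching $y$, there are also $e'\in E\cap H$ with $e'/l\to y$.

For $u$ and $u+y$ in the unit square, join each node $(u,c)$ to $(u+y,c)$ and to $(u+y,c+\gamma)$. Since $h$ is prime, this is a cycle of length $2h$. Label it by $\pi_u$ and $\pi_{u+y}$. Each sign occurs at least twice, so two disjoint edges have oppositely labelled ends.

Translation by $e$ or $e'$ never takes an entry to one of opposite sign. On each of these two edges, the densities $p_c+\nu_c$ at the ends therefore sum to at most one. Hence
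$$z(u)+z(u+y)\ge2/h\quad\text{for almost every such }u.$$
Pair consecutive points along the $y$-chains of the unit square. By (1),
$$\mu(y):=\int\lfloor t/2\rfloor<h/10.\tag{10}$$

Let $\alpha\ge\beta$ be the absolute values of the coordinates of $y$. For $t\ge2$ we have $\lfloor t/2\rfloor\ge1+(t-3)_+/2$. So (5) gives
$$\mu(y)\ge w_1-w_2+\frac{w_3}2=
\begin{cases}
\frac13+\frac16(1-3\alpha)(1-3\beta),&\alpha\le\frac13,\\[2pt]
\frac13-\frac13(3\alpha-1)(3\beta-1),&\frac13\le\alpha\le\frac12,\\[2pt]
(1-\alpha)(1-\beta),&\alpha\ge\frac12.
\end{cases}$$
Define subsets of $(-1,1)^2$ by
$$U_2=\{(1-\alpha)(1-\beta)\ge\tfrac15\},\qquad U_3=\{\alpha\le\tfrac12,\ \beta\le\tfrac25\}.$$
Then $\mu\ge h/10$ on $U_h$, so by (10) $U_h$ avoids the boundary of $\Omega$. It is compact and connected, and it contains $0\notin\Omega$. Hence $U_h$ lies at positive distance from $\Omega$.

**Step 4: the case $h=3$.** Let $v\in H\cap B_l$ have a coordinate of absolute value at most $4l/5$. Write $v=v'+v''$, with $v',v''\in H$ within distance $12$ of $v/2$. Let $\tau_0,\tau_1,\tau_2\in[0,12)^2$ represent the cosets, so that they form a triangle. For large $l$, uniformly in $v$, Step 3 shows that $\tau_j+v'$ and $\tau_j-v''$ are adjacent to $\tau_i$ whenever $i\ne j$.

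Colour these at most nine points with four colours. Each $\tau_j+v'$ has either the colour of $\tau_j$ or the fourth colour. The points $\tau_j+v'$ form a triangle, so the latter happens for at most one $j$. The same holds for the points $\tau_j-v''$. For some $j$, therefore, $\tau_j+v'$ and $\tau_j-v''$ have the same colour. Thus $v\in E$.

Now take $u,u'\in P\cup N$ in one coset. At least $\frac13(1-\frac2{25})l^2-O(l)$ points $w\in Q$ in that coset have both $w-u$ and $w-u'$ of the kind just treated. This exceeds $l^2/5$, so one has $K(w)\ne0$. Then $K(u)=K(w)=K(u')$. Hence $H$ avoids $D$.

**Step 5: the case $h=2$.** Suppose a coset $c$ meets both $P$ and $N$. Put $A_+=\{p_c>0\}$ and $A_-=\{\nu_c>0\}$. By (1),
$$|A_+|+|A_-|>3/5.\tag{11}$$
By (∗) and Step 3, no point of $A_-$ differs from a point of $(P\cap c)^*$ by a vector in $U_2$. The same holds with the signs exchanged. Note that $U_2\supset[-\frac12,\frac12]^2$.

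Divide the unit square into four closed quadrants. Each quadrant, and each set $u+\{0,\frac12\}^2$, meets at most one of $A_+$ and $A_-$. If each of $A_+,A_-$ meets at most two quadrants, their total area is at most $1/2$, contrary to (11).

By symmetry, suppose $A_-$ meets at least three quadrants. Choose $v\in(P\cap c)^*$, and reflect so that $v$ is in the lower left quadrant. Then $A_-$ avoids this quadrant and meets the other three, so $A_+$ lies in the lower left one. Since $A_++(\frac12,\frac12)$ avoids $A_-$, the lower left and upper right quadrants together contribute area at most $1/4$.

In the lower right quadrant, each $(s,t)\in A_-$ satisfies $(1-s)(1-|t-v_2|)<1/5$. These points have area at most
$$\int_0^{1/2}\frac{dt}{5(1-|t-v_2|)}\le\frac{\ln2}5.$$
The upper left quadrant has the same bound. The total is at most $\frac14+\frac25\ln2<\frac35$, contradicting (11).

Thus $H$ avoids $D$ in both cases, which proves Theorem 3.1. $\square$

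### 6.6 Proof of Theorem 4.1

**Symmetric kernels.** Suppose two patterns $\pi,\pi'$ differ on a set of density below $1/4$. If $v$ is a period of $\pi'$, then $\pi$ and its translate by $v$ differ with density below $1/2$. A translate of $\pi$ has as many positive cosets as $\pi$, so it either equals $\pi$ or differs on at least two cosets. Hence $v$ is a period of $\pi$. The disagreement set of $\pi$ and $\pi'$ is then a union of cosets of a subgroup of index at most four, so it is empty.

Two distinct patterns therefore share at most $2^{3l^2/4+O(l)}$ masked copies. Inclusion–exclusion over the $112$ patterns gives the first assertion.

**Nonsymmetric kernels, lower bound.** In Example 1, keep the origin and one point of the stripe in $12\mathbb Z^2$, and mask the other entries arbitrarily. This gives $2^{4l^2/5-O(l)}$ representable nonsymmetric kernels.

**Nonsymmetric kernels, upper bound.** Fix $\varepsilon>0$, take $k$ from Theorem 3.1, and put $\eta=1/(3k^2)$. We cover the representable kernels by the masked copies of a few kernels. This follows the Fourier approach to counting sum-free sets [13], here combined with Maurey's sampling argument.

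Let $K$ be ternary and representable. Take a representation whose output positions are $[0,l^2)^2$, with all table entries in $\{-1,1\}$. Identify these positions with $G=(\mathbb Z/l^2)^2$, restrict $g$ to them, and set
$$F(u)=\mathbb E_{t\in G}\,s_t(g(t+u))=\sum_{a=1}^4\mathbb E_{t\in G}\,s_t(a)\,\mathbf 1[g(t+u)=a].$$
For $u\in Q$, the sum $t+u$ wraps around for at most a fraction $2/l$ of the positions $t$. So $|F-K|\le4/l$ on the support of $K$.

By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_\chi|\widehat F(\chi)|\le4$. Hence $F$ is the expectation of $\operatorname{Re}(\omega\chi)$, for a random character $\chi$ and a random coefficient with $|\omega|\le4$. By Hoeffding's inequality, some average of $O(\eta^{-2}\log l)$ samples is within $\eta/2$ of $F$ throughout $Q$. Round the coefficients to a fixed finite $\eta/2$-net. The resulting function $\widetilde F$ is within $\eta$ of $F$ on $Q$, and there are only $2^{O_\varepsilon(\log^2l)}$ possibilities for it.

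Define $\bar K=\operatorname{sign}\widetilde F$ where $|\widetilde F|\ge1-2\eta$, and $\bar K=0$ elsewhere. For large $l$, $K$ is a masked copy of $\bar K$.

If $\bar K(u)\ne0$, then $F(u)\bar K(u)\ge1-3\eta$. So $s_t(g(t+u))\ne\bar K(u)$ for at most a fraction $3\eta/2$ of the positions $t$. A random translate of any edge of $\Gamma(\bar K)$ is therefore monochromatic under the periodic extension of $g$ with probability at most $3\eta$. By a union bound, every subgraph of $\Gamma(\bar K)$ on at most $k$ vertices is 4-colourable.

If $K$ is not symmetric, neither is $\bar K$. By Theorem 3.1, $\bar K$ then has at most $(4/5+\varepsilon)l^2$ nonzero entries. The representable nonsymmetric ternary kernels thus number at most
$$2^{(4/5+\varepsilon)l^2+O_\varepsilon(\log^2l)}.$$
Since $\varepsilon$ was arbitrary, the theorem follows. $\square$
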